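# Federated Online Prediction from Experts with Staggered Clients: Optimal Private Regret Speed-ups against Oblivious Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

When $m$ clients predict from $d$ experts for $T$ rounds, collaboration is known to reduce the per-client regret by a factor $\sqrt m$ against stochastic adversaries, while oblivious adversaries force $\Omega(\sqrt{T\log d})$. We show that this separation disappears if **one randomly chosen client acts before the others** in each round. The regret against oblivious adversaries then drops to $O(\sqrt{T\log d/m}+\log d)$.

More generally, we determine the minimax regret when each round may be split into $r\ge2$ waves. For fixed $r$ it is $\Theta(\sqrt{T\log d/m}+m^{-\gamma_r}\log d)$, where $\gamma_r=(2^{r-1}-1)/(2^r-1)$. We also determine it under pure differential privacy, up to logarithmic factors. For $T\ge m$, two waves attain $\tilde\Theta(\sqrt{T/m}+1/(m\varepsilon))$, which even fully sequential clients cannot improve. For general convex problems, $\Theta(\log\log m)$ waves are necessary and sufficient for a nearly full speed-up. Finally, a feedback delay $\tau$ costs only an additive $O(\tau\log d)$ once the learner may reorder losses by $3\tau$ positions. The previous bound required order $\tau^2$ positions.

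## 1 Introduction

Federated online learning aims to let many clients learn faster together than each could alone. With IID losses, mini-batching gives a $\sqrt m$-fold reduction in per-client regret (Dekel et al., 2012). Gao, Huang and Yang (2024) asked whether such a speed-up is possible for online prediction from experts (OPE) under differential privacy (DP). They gave algorithms for stochastic and realizable losses, and proved a lower bound of $\Omega(\sqrt{T\log d})$ for general oblivious adversaries. Patel et al. (2023) reached a similar negative conclusion for online convex optimization.

These lower bounds give all clients the same loss, and they use the fact that every client commits before any loss of the round is seen. We relax that requirement. The server may split a round into $r$ *waves*, and each wave acts after the earlier waves have reported their losses. Waves take time, so $r$ should be small.

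If the adversary knows the waves, they give a speed-up of only $O(\sqrt r)$ (Remark 2). For random waves, the best guarantee we know of comes from Shamir and Szlak (2017). It corresponds to regret $\tilde O(\sqrt{T/m}+\sqrt T/r)$ without privacy, so the full speed-up takes $\sqrt m$ waves. This leads to the question:

*How many waves does a private federation need to obtain the full speed-up against oblivious adversaries?*

Our results are as follows.

- **Full speed-up from one scout.** Our algorithm Fed-Wave has regret $O(\sqrt{T\log d/m}+\log d)$ when a single random client, the *scout*, goes first and the other $m-1$ act simultaneously. No similarity between clients or rounds is assumed.

- **Minimax regret for every number of waves.** We prove matching upper and lower bounds, with and without privacy. Having only $r\ge2$ waves adds a term $\psi_r\le1$ that does not depend on $T$. Up to logarithmic factors, the limit on waves costs no more over the whole horizon than it does in one round.

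- **A separation between experts and convex problems.** Every full-information problem with square-root regret admits a speed-up of $m^{\gamma_r}/r$. The exponent is optimal for high-dimensional convex problems.

- **A threshold for delayed feedback.** Shamir and Szlak showed that reordering losses by fewer than $\tau/3$ positions does not mitigate a delay $\tau$. For experts, we show that $3\tau$ positions make its cost additive.

**Table 1: Per-client regret against oblivious adversaries.**

| Problem | Waves | Privacy | Regret | Reference |
|---|---|---|---|---|
| Experts | $1$ | none | $\Theta(\sqrt{T\log d})$ | Gao et al. (2024) |
| Experts, convex | $r$ | none | $\tilde O(\sqrt{T/m}+\sqrt T/r)$ | from Shamir and Szlak (2017) |
| Experts | $2$, one scout | none | $O(\sqrt{T\log d/m}+\log d)$ | **Corollary 1** |
| Experts | fixed $r\ge2$ | none | $\Theta(\sqrt{T\log d/m}+m^{-\gamma_r}\log d)$ | **Corollary 2** |
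| Experts | $r\ge2$ | $\varepsilon$-DP | $\tilde\Theta(\sqrt{T/m}+\frac1{m\varepsilon}+\psi_r)$ | **Corollary 2** |
| Convex | fixed $r$ | none | $\Theta(m^{-\gamma_r}\sqrt T)$ | **Theorem 3** |

Appendix A discusses earlier work and the sources of the techniques we use.

## 2 Preliminaries

**Federated OPE with waves.** Let $m,d\ge2$. An oblivious adversary fixes losses $l_{i,t}\in[0,1]^d$ for $i\in[m]$ and $t\in[T]$. An *$r$-wave protocol* runs each round in $r$ steps. In each step, the server selects a possibly empty set of clients that have not yet acted and assigns them experts $x_{i,t}$. These clients then report their loss vectors. Every client acts once per round. The server's choices may be random and may depend on all losses reported so far. The case $r=1$ is the model of Gao et al. (2024).

Write $\mu_t=\frac1m\sum_i l_{i,t}$. The per-client regret is
$$\mathrm{Reg}=\frac1m\,\mathbb E\sum_{i,t}l_{i,t}(x_{i,t})-\min_{a\in[d]}\sum_t\mu_t(a).$$
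The notation $\tilde O,\tilde\Theta$ hides powers of $\Lambda=\log_2(2dmT)$.

**Differential privacy.** The server is trusted, as in the Fed-SVT algorithm of Gao et al. The *transcript* consists of all predictions and all assignments of clients to waves.

**Definition 1.** A protocol is $\varepsilon$-DP if replacing one vector $l_{i,t}$ changes the probability of every set of transcripts by a factor of at most $e^\varepsilon$.

We take $\varepsilon\in(0,1]$, and write $\varepsilon=\infty$ when privacy is not required.

**Mix loss.** For a distribution $p$ on $[d]$, define
$$F_\eta(p,\mu)=-\frac1\eta\ln\sum_a p(a)e^{-\eta\mu(a)},\qquad F_0(p,\mu)=\langle p,\mu\rangle .$$
A *forecaster* outputs $p_t$ after reading $\mu_1,\dots,\mu_{t-1}$. Its *mix regret* is $\sum_tF_\eta(p_t,\mu_t)-\min_a\sum_t\mu_t(a)$. For exponential weights, $p_t\propto\exp(-\eta\sum_{s<t}\mu_s)$, the sum telescopes and the mix regret is at most $(\ln d)/\eta$.

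**The cost of one round.** Let $f(n)=\min\{\sqrt n,\varepsilon n\}$, with $f(0)=0$, and let $g(n)=\max\{1,f(n)\}$. Roughly, $1/g(n)$ is the accuracy with which $n$ private samples determine a mean. For $B>0$, set
$$N_0=0,\qquad N_j=N_{j-1}+B\,g(N_{j-1}).\tag{1}$$
Then $N_r$ increases continuously from $0$ to $\infty$ with $B$.

**Definition 2.** Let $B$ be the value for which $N_r=m$. Define $\psi_r=B/m$.

**Lemma 1.**

1. $\psi_r\le1$.
2. If $\varepsilon=\infty$, then $\psi_r\le m^{-\gamma_r}$. If also $m\ge r^2$, then $\psi_r\ge m^{-\gamma_r}/r^2$.
3. $\psi_2=\Theta(\min\{1,\ m^{-1/3}+(m\varepsilon)^{-1/2}\})$.

The proof is in Appendix B.1.

## 3 Federated OPE with Waves: Upper Bounds

### 3.1 Intuition behind Algorithm Design

The $\sqrt T$ regret of exponential weights comes from the gap between the actual loss $\langle p,\mu\rangle$ and the mix loss. For small $\eta$, this gap is about $\frac\eta2\mathrm{Var}_p(\mu)$ per round.

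Suppose a random scout reports its loss $z$, and the other clients play from
$$q(a)=p(a)\big(1-\theta(z(a)-\langle p,z\rangle)\big).$$
One report is a very noisy estimate of $\mu$. However, $q$ is affine in $z$, so the noise averages out exactly:
$$\mathbb E\langle q,\mu\rangle=\langle p,\mu\rangle-\theta\,\mathrm{Var}_p(\mu).$$
With $\theta=2\eta$, this cancels the gap. What remains is a bias of $O(\eta/m)$ per round, because the scout is not among the clients who play $q$. The regret is therefore $(\ln d)/\eta+O(\eta T/m)$.

Three difficulties remain.

- **Large learning rates.** When $m\gg T$, the best $\eta$ exceeds $1$, and $q$ is no longer a distribution. We iterate the update over $O(\eta^2)$ reports and show that the bias stays $O(\eta/m)$.
- **The first wave.** Its members see nothing of the current round. We pair each with a later client who overcorrects.
- **Privacy.** Exponential weights must be replaced by a private forecaster whose mix regret is polylogarithmic in $T$.

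### 3.2 Algorithm Design

**Subroutine $\mathrm{Tilt}(p,\eta;z_1,\dots,z_n)$.** Set $\theta=2\eta/n$ and $q_0=p$. For $k=1,\dots,n$, let
$$q_k(a)=q_{k-1}(a)\big(1-\theta(z_k(a)-\langle q_{k-1},z_k\rangle)\big).$$
Return $q_n$. We always take $\eta\le\sqrt n/4$. Then $\theta\le1/2$, and each $q_k$ is a distribution.

**Parameters.** Fix integers $1\le n_1\le\dots\le n_{r-1}\le m/2$, and let $n_0=0$ and $n_r=m$. Fix a forecaster whose expected mix regret at any rate $\eta$ is at most $\alpha/\eta+\beta$. Set
$$H(n)=\min\Big\{\frac{\sqrt n}4,\frac{\varepsilon n}{28r}\Big\},\qquad \eta^\star=\sqrt{\alpha m/T},$$
$$\eta_1=\min\Big\{\eta^\star,\frac18,\frac{H(n_1)}4\Big\},\qquad \eta_j=\min\{\eta^\star,H(n_{j-1})\}\quad(j\ge2).$$

> **Algorithm 1: Fed-Wave.** Run $r$ independent forecasters with rates $\eta_1,\dots,\eta_r$. In round $t$:
>
> 1. Obtain their forecasts $p_{1,t},\dots,p_{r,t}$.
> 2. Order the clients uniformly at random, and call their losses $z_1,\dots,z_m$. Wave $j$ consists of positions $n_{j-1}+1,\dots,n_j$.
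> 3. Wave 1 plays one common sample from $p_{1,t}$.
> 4. The last $n_1$ positions, all in wave $r$, play one common sample from $\mathrm{Tilt}(p_{1,t},4\eta_1;z_1,\dots,z_{n_1})$.
> 5. For each $j\ge2$, the remaining members of wave $j$ play one common sample from $\mathrm{Tilt}(p_{j,t},\eta_j;z_1,\dots,z_{n_{j-1}})$.
> 6. Give $\mu_t$ to all forecasters.

### 3.3 Theoretical Guarantees

**Theorem 1.** Let $T\ge\log_2d$ and $2\le r\le\log_2(2m)$. With suitable parameters:

1. Without privacy, Fed-Wave has regret $O\big(\sqrt{T\log d/m}+r\,m^{-\gamma_r}\log d\big)$.
2. For $\varepsilon\in(0,1]$, Fed-Wave is $\varepsilon$-DP and has regret
$$\tilde O\Big(\sqrt{\frac Tm}+\frac1{m\varepsilon}+\psi_r\Big).$$

*Proof sketch.* Consider the mix loss of $q_k$ on the clients not yet read, while the rate is lowered from $\eta$ to $0$. Up to a total drift of $4\eta/m$, this is a supermartingale. Hence Tilt turns mix loss into actual loss (Lemma 3). It is also stable under a change of one report (Lemma 4). Appendix C supplies the private forecaster. The full proof is in Appendix B.

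The same analysis gives the following for every $T\ge1$.

**Corollary 1 (One scout).** With $r=2$ and $n_1=1$, Fed-Wave has regret at most
$$9\sqrt{T\ln d/m}+26\ln d.$$
Its $\varepsilon$-DP version has regret $\tilde O(\sqrt{T/m}+1/\varepsilon)$.

**Remark 1 (Comparison with Gao et al., 2024).** Their $\Omega(\sqrt{T\log d})$ bound shows that a second wave is necessary. Their Theorem 2 also states a private lower bound $\Omega(\min\{T,\log d/\varepsilon\})$ that is independent of $m$. That part does not hold as stated, because copying one loss to all clients turns $\varepsilon$ into $m\varepsilon$.

Indeed, Hoeffding's lemma gives $F_0\le F_\eta+\eta/8$. Sampling from the forecaster of Proposition 2 therefore has regret $\tilde O(\sqrt T+1/(m\varepsilon))$ with one wave. This is $\tilde O(\sqrt T)$ when $m=T=1/\varepsilon$.

## 4 Federated OPE with Waves: Lower Bounds

The lower bound allows the waves to be chosen adaptively and places no limit on communication.

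**Theorem 2.** Let $T\ge\log_2d$, $r\ge1$ and $\varepsilon\in(0,1]\cup\{\infty\}$. Every $\varepsilon$-DP $r$-wave protocol has worst-case regret
$$\Omega\Big(\sqrt{\frac{T\log d}m}+\min\Big\{T,\frac1{m\varepsilon}\Big\}+\frac{\psi_r\log d}{r^2}\Big).$$

*Proof sketch.* In any round, some wave is at least as large as recursion (1) prescribes, while having seen no more reports. That wave cannot detect a suitably small gap between two experts. The adversary repeats this in $\lfloor\log_2d\rfloor$ independent rounds. The full proof is in Appendix D.

Theorems 1 and 2 and Lemma 1 give the minimax rates.

**Corollary 2.** Let $T\ge\log_2d$ and $2\le r\le\log_2(2m)$.

1. Without privacy and for fixed $r$, the minimax regret is $\Theta(\sqrt{T\log d/m}+m^{-\gamma_r}\log d)$.
2. Under $\varepsilon$-DP with $1/(mT)\le\varepsilon\le1$, it is $\tilde\Theta(\sqrt{T/m}+1/(m\varepsilon)+\psi_r)$.

The first two terms of Theorem 2 hold for every $r$. Two waves are therefore as good as $m$ waves once $T\ge m^{1/3}\log_2 d$ without privacy. Under $\varepsilon$-DP, the same holds up to logarithmic factors once $T\ge m$.

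**Remark 2.** Random waves are essential. If the waves are known in advance, the adversary can give all members of a wave the same loss, favoring one of two experts by an independent fair coin. The wave sizes $s_j$ in each round satisfy $\sum_js_j^2\ge m^2/r$. Khintchine's inequality then gives regret $\Omega(\sqrt{T/r})$.

## 5 General Online Problems and Delayed Feedback

### 5.1 General Online Problems

Now allow any decision set and any class of losses. Clients report their entire loss function, and privacy is not required.

**Theorem 3.**

1. Suppose that for every $L$, a single player can achieve expected regret $C\sqrt L$ on oblivious sequences of length $L$. Then some $r$-wave protocol has per-client regret at most $Cr\,m^{-\gamma_r}\sqrt T$.
2. Let $m\ge r^2$. There is a convex subset of the Euclidean unit ball in $\mathbb R^T$ on which $1$-Lipschitz linear losses force every $r$-wave protocol to have regret at least $m^{-\gamma_r}\sqrt T/(8r^4)$.

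Online gradient descent satisfies the hypothesis of part 1 for Lipschitz convex losses on a bounded set. Since $\frac12-\gamma_r=\frac1{2(2^r-1)}$, such problems need exactly $\Theta(\log\log m)$ waves, in the worst case, to come within a factor $\mathrm{polylog}(m)$ of $\sqrt{T/m}$.

### 5.2 Delayed Feedback with Local Permutations

In the model of Shamir and Szlak (2017), an oblivious adversary fixes $L$ losses. A single learner may reorder them, moving each by at most $M$ positions. The loss at position $k$ is revealed after the prediction at position $k+\tau$.

They proved regret $O(\sqrt L(1+\tau/\sqrt M))$ for $M\ge\tau$, and a lower bound of $\Omega(\sqrt{\tau L})$ for $M<\tau/3$. Their upper bound reaches $O(\sqrt L)$ only when $M=\Omega(\tau^2)$.

**Theorem 4.** Let $\tau\ge4$.

1. For $d$ experts, $M=3\tau$ suffices for expected regret $O(\sqrt{L\log d}+\tau\log d)$.
2. For any problem as in Theorem 3(1) with losses in $[0,1]$, $M=O(\tau\log\log\tau)$ suffices for expected regret $O\big(C\sqrt L(\log\log\tau)^{3/2}+\tau\log\log\tau\big)$.

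Part 2 uses entire loss functions, whereas their algorithm needs only gradients. Theorems 3 and 4 are proved in Appendix E.

## 6 Conclusions

The impossibility of a speed-up against oblivious adversaries depends on all clients acting at the same moment. For experts and $T\ge m$, two waves recover both the $\sqrt m$-fold statistical speed-up and an $m$-fold reduction in the cost of privacy, up to logarithmic factors.

Fed-Wave uses a trusted server and sends $O(d)$ scalars per client per round. We have not optimized its communication, the logarithmic factors in the private bound, or the polynomial factors in $r$.

## Appendix A: Related Work

**Distributed online learning.** Gao et al. (2024) introduced the private federated problem studied here. Sahu et al. (2026) obtain benefits from parallelism against a partly stochastic adversary. Kanade et al. (2012) study message complexity when clients act one at a time. They also offset regret with gains made elsewhere, as our pairing does.

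**Reordering and batching.** Shuffling blocks of adversarial losses to counter delay is the idea of Shamir and Szlak (2017), whose work is the closest to ours. The exponents $\gamma_r$ correspond to the optimal grids for batched bandits (Perchet et al., 2016). Lemma 7 adapts the adaptive-grid argument of Gao, Han, Ren and Zhou (2019) and adds privacy.

**Hints.** Bhaskara et al. (2023) and Russo et al. (2024) beat $\sqrt T$ regret by querying which action is better in the current round. Our hint is the loss of a single client, which may be far from the average, and that client must itself predict.

**Exponential weights.** The decomposition through mix loss is standard (de Rooij et al., 2014). One step of Tilt is the weighted-score update of Freeman et al. (2020). Its iteration resembles linear-tilt localization (Chen and Eldan, 2022).

**Private OPE.** Following Asi et al. (2023), Asi et al. (2026) obtained the single-player rate $\tilde\Theta(\sqrt T+1/\varepsilon)$. Li and Ye (2026) study small-loss bounds. Appendix C takes from Asi et al. (2026) the idea of placing hedged bets on experts that cross random thresholds. We give a separate proof because we need a mix-regret bound that has no $\sqrt T$ term and can be far below $1$. The use of identically distributed tree noise follows Agarwal and Singh (2017).

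## Appendix B: Proofs for Fed-Wave

### B.1 Proof of Lemma 1

Part 1 holds because $B=N_1\le m$.

For part 2, let $a_j=2-2^{1-j}$, so that $a_j=1+a_{j-1}/2$ and $1/a_r=1-\gamma_r$. For any $B\ge1$, induction on (1) gives $B^{a_j}\le N_j\le j^2B^{a_j}$ for $j\ge1$. The left inequality shows that the solution of $N_r=m$ is at most $m^{1/a_r}$. If $m\ge r^2$, the right inequality shows that it is at least $(m/r^2)^{1/a_r}\ge m^{1/a_r}/r^2$.

For part 3, $m=B+Bg(B)$ is within a factor $2$ of $\max\{B,\min\{B^{3/2},\varepsilon B^2\}\}$. Solve for $B$. ∎

### B.2 Analysis of Tilt

Fix a distribution $q$ and $\nu\in[0,1]^d$. Define
$$q^{[u]}\propto qe^{-u\nu},\qquad v(u)=\mathrm{Var}_{q^{[u]}}(\nu),\qquad V(u)=\int_0^1v(us)\,ds .$$

**Lemma 2.** Write $F_u=F_u(q,\nu)$. For $u,\delta\ge0$:

(a) $\langle q-q^{[u]},\nu\rangle=uV(u)$ and $\mathrm{TV}(q,q^{[u]})^2\le u^2V(u)/4$.

(b) $F_u\le F_{u+\delta}+\delta e^\delta V(u)$.

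(c) If $u\le1/8$, then $\frac12(F_0+F_{4u})\le F_u$.

*Proof.* Let $\phi(u)=\ln\langle q,e^{-u\nu}\rangle$. Then $\phi'(u)=-\langle q^{[u]},\nu\rangle$ and $\phi''=v$, which gives the identity in (a). The two KL divergences between $q$ and $q^{[u]}$ sum to $u\langle q-q^{[u]},\nu\rangle$. Applying Pinsker's inequality to each completes (a).

Since $q^{[u']}\le e^{|u'-u|}q^{[u]}$ coordinatewise, we have $v(u')\le e^{|u'-u|}v(u)$. Also $F_u=-\int_0^1\phi'(us)\,ds$, so
$$-\partial_uF_u=\int_0^1s\,v(us)\,ds.$$
Integrating over $[u,u+\delta]$ gives (b). Integrating from $0$ gives
$$\tfrac u2e^{-u}v(0)\le F_0-F_u\le\tfrac u2e^uv(0).$$
Hence $F_0-F_{4u}\ge2(F_0-F_u)$ whenever $e^{5u}\le2$, which proves (c). ∎

**Lemma 3.** Let $z_1,\dots,z_m$ be a uniformly random ordering of fixed vectors in $[0,1]^d$ with mean $\mu$. Let $1\le n\le m/2$ and $0<\eta\le\sqrt n/4$. Then $q_n=\mathrm{Tilt}(p,\eta;z_1,\dots,z_n)$ satisfies
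$$\mathbb E\langle q_n,z_i\rangle\le F_\eta(p,\mu)+\frac{4\eta}m\qquad\text{for every }i>n.$$

*Proof.* Let $\delta=\eta/n=\theta/2$ and $u_k=\eta-k\delta$. Note that $\delta\le1/4$ and $\theta\eta\le1/8$. Let $\nu_k$ be the mean of $z_{k+1},\dots,z_m$. We show that for $1\le k\le n$,
$$\mathbb E\big[F_{u_k}(q_k,\nu_k)\mid z_1,\dots,z_{k-1}\big]\le F_{u_{k-1}}(q_{k-1},\nu_{k-1})+\frac{2\theta}m.\tag{2}$$
Summing (2) proves the lemma, because $u_n=0$ and $\mathbb E[z_i\mid z_1,\dots,z_n]=\nu_n$.

Condition on $z_1,\dots,z_{k-1}$. Abbreviate $q=q_{k-1}$, $\nu=\nu_{k-1}$, $z=z_k$, $u=u_k$, $\tilde q=q^{[u]}$ and $V=V(u)$. Then $\mathbb Ez=\nu$ and $\nu_k-\nu=(\nu-z)/(m-k)$.

**Step 1: update the distribution.** Let $X=\langle q-\tilde q,z\rangle$. By Lemma 2(a), $\mathbb EX=uV$ and $X^2\le u^2V/4$. The update rule gives
$$\langle q_k,e^{-u\nu}\rangle=\langle q,e^{-u\nu}\rangle(1+\theta X).$$
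Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, for $u>0$ we obtain
$$\mathbb EF_u(q_k,\nu)\le F_u(q,\nu)-\theta\Big(1-\frac{\theta u}4\Big)V.$$
For $u=0$ this holds with equality, by linearity.

**Step 2: lower the rate.** We have $\delta e^\delta\le\frac{31}{32}\theta\le\theta(1-\theta u/4)$. Step 1 and Lemma 2(b) therefore give
$$\mathbb EF_u(q_k,\nu)\le F_{u+\delta}(q,\nu).$$

**Step 3: remove the client from the mean.** The function $F_u(q_k,\cdot)$ is concave, and its gradient at $\nu$ is the distribution $\tilde q'\propto q_ke^{-u\nu}$. A direct calculation gives
$$\tilde q'(a)-\tilde q(a)=-\theta\,\tilde q(a)\,\frac{z(a)-\langle\tilde q,z\rangle}{1+\theta X}.$$
The denominator is at least $1/2$, and a $[0,1]$-valued variable has mean absolute deviation at most $1/2$. Thus $\|\tilde q'-\tilde q\|_1\le\theta$.

Since $\mathbb E\nu_k=\nu$ and $\|\nu_k-\nu\|_\infty\le2/m$,
$$\mathbb E\big[F_u(q_k,\nu_k)-F_u(q_k,\nu)\big]\le\mathbb E\langle\tilde q'-\tilde q,\nu_k-\nu\rangle\le\frac{2\theta}m.$$
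Together with Step 2, this proves (2). ∎

**Lemma 4.** If $\eta\le\sqrt n/4$, replacing one input $z_k$ changes every coordinate of $q_n$ by a factor of at most $e^{14\eta/n}$.

*Proof.* Let $q,\bar q$ be corresponding iterates of the two runs. They have the same support. On it, define $\rho=\max_a\ln\frac{q(a)}{\bar q(a)}-\min_a\ln\frac{q(a)}{\bar q(a)}$. Then $e^{-\rho}\le q/\bar q\le e^\rho$, and so $\mathrm{TV}(q,\bar q)\le\rho$.

Up to normalization, an update multiplies $q(a)$ by $1-\lambda z(a)$, where $\lambda=\theta/(1+\theta\langle q,z\rangle)\le\theta$. Immediately after the changed input, $\rho\le-2\ln(1-\theta)\le4\theta$.

At each later step, $|\lambda-\bar\lambda|\le\theta^2\rho$. The numbers $\ln\frac{1-\lambda z(a)}{1-\bar\lambda z(a)}$ share a sign and have magnitude at most $2|\lambda-\bar\lambda|$. Hence $\rho$ grows by a factor of at most $1+2\theta^2$. Since $n\theta^2\le1/4$, its final value is at most $4\theta e^{1/2}\le14\eta/n$. ∎

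### B.3 Proof of Theorem 1 and Corollary 1

**Proposition 1.** Fed-Wave satisfies
$$\mathrm{Reg}\le9\sqrt{\frac{\alpha T}m}+\beta+\frac{\alpha Q}m,\qquad Q=16n_1+\frac{8n_1}{H(n_1)}+\sum_{j=2}^r\frac{n_j-n_{j-1}}{H(n_{j-1})}.$$
If each forecaster is $\varepsilon/(2r)$-DP, then Fed-Wave is $\varepsilon$-DP.

*Proof.* **Regret upper bound.** The forecasts are independent of the random orders, so we may condition on them. Let group 1 be the $2n_1$ positions in lines 3 and 4. For $j\ge2$, let group $j$ be the positions of wave $j$ in line 5. These groups partition $[m]$.

By Lemmas 3 and 2(c), the expected average loss of group 1 in round $t$ is at most
$$\frac12\Big(F_0(p_{1,t},\mu_t)+F_{4\eta_1}(p_{1,t},\mu_t)+\frac{16\eta_1}m\Big)\le F_{\eta_1}(p_{1,t},\mu_t)+\frac{8\eta_1}m.$$
For group $j\ge2$, Lemma 3 gives the bound $F_{\eta_j}(p_{j,t},\mu_t)+4\eta_j/m$.

Each group therefore has average regret at most $\alpha/\eta_j+\beta+8\eta^\star T/m$. Bound $1/\eta_j$ by the sum of the reciprocals of the terms in its defining minimum. Weighting the groups by size gives the claim.

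**DP guarantee.** The forecasts are jointly $\varepsilon/2$-DP, and the orders do not depend on the losses. Given both, the loss $l_{i,t}$ affects only the at most $r$ tilted samples of round $t$. Each is $\varepsilon/(2r)$-DP by Lemma 4 and the definition of $H$. Basic composition completes the proof. ∎

Without privacy, use exponential weights, so $\alpha=\ln d$ and $\beta=0$. With privacy, use Proposition 2 with parameter $\varepsilon/(2r)$, so $\alpha=O(\Lambda^2)$ and $\beta=O(r\Lambda^7/(m\varepsilon))$.

*Proof of Corollary 1.* Take $r=2$ and $n_1=1$. Without privacy, $H(1)=1/4$ and $Q=4m+44\le26m$. With privacy, $Q=O(m/\varepsilon)$. ∎

*Proof of Theorem 1.* Take $B$ and $N_j$ from Definition 2, and set
$$n_j=\min\{\lfloor m/2\rfloor,\lceil N_j+1/\varepsilon\rceil\}\qquad(1\le j<r).$$
Both $n_1$ and $n_1/f(n_1)$ are $O(B+1+1/\varepsilon)$.

Consider $j\ge2$. If $n_{j-1}=\lceil N_{j-1}+1/\varepsilon\rceil$, then $f(n_{j-1})\ge g(N_{j-1})$ and $n_j-n_{j-1}\le Bg(N_{j-1})+1$. Hence $(n_j-n_{j-1})/f(n_{j-1})\le B+1$. For all other $j$ we have $n_{j-1}=\lfloor m/2\rfloor$, and these ratios sum to $O(\sqrt m+1/\varepsilon)$.

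Without privacy, $H=f/4$, so $Q=O(rB+\sqrt m)$. Part 1 follows from Proposition 1, Lemma 1 and $T\ge\log_2d$.

With privacy, $H\ge f/(28r)$, so $Q=O(r^2B+r\sqrt m+r/\varepsilon)$. Since $r\le\Lambda$, part 2 follows. ∎

## Appendix C: Algorithm and Proofs for the Private Forecaster

Call two sequences $(\mu_t)$ neighbors if they differ in one round, by at most $1/m$ in each coordinate. Replacing one $l_{i,t}$ has this effect.

**Proposition 2.** For every $\eta>0$ and $\varepsilon\in(0,1]$, there is an $\varepsilon$-DP forecaster whose expected mix regret on every fixed sequence is
$$O\Big(\frac{\Lambda^2}\eta+\frac{\Lambda^7}{m\varepsilon}\Big).$$

### C.1 Algorithm Design

The forecaster is a stack of $K$ layers. Each layer modifies the forecasts of the layer below, and the lowest layer receives the uniform distribution. For a sufficiently large constant $c$, set
$$\kappa=\frac1{40\Lambda\ln(100d)},\quad K=\Big\lceil\frac{\ln(mT)}\kappa\Big\rceil,\quad\varepsilon_0=\frac\varepsilon{4K},\quad\zeta=\frac{c\Lambda^2}{m\varepsilon_0},\quad J=\frac{\ln(2dT)}\eta.$$

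A layer with input forecasts $\bar p_t$ defines
$$b_t=\Big(1-\frac1{2T}\Big)\bar p_t+\frac1{2T}\mathrm{Unif}[d],\qquad W_t(a)=\sum_{k\le t}\big(F_\eta(b_k,\mu_k)-\mu_k(a)\big).$$
The mix regret of $(b_t)$ is $R=\max_aW_T(a)\le T$. It exceeds that of $(\bar p_t)$ by at most $1/\eta$. Since $b_t(a)\ge1/(2dT)$, we also have
$$W_t(a)-W_{t-1}(a)\le J.\tag{3}$$

> **Algorithm 2: One layer.** Each of the four private mechanisms below has parameter $\varepsilon_0$ and independent noise. Appendix F states their guarantees.
>
> 1. Draw $h$ uniformly from $\{T2^{-j}:0\le j\le\lceil\log_2(mT)\rceil\}$, and let $\Delta=h/\ln(100d)$.
> 2. Draw independent exponential variables $Z_a$ with mean $\Delta$. Let $Y_t(a)=W_t(a)+Z_a$.
> 3. Run AboveThreshold on $\max_aY_t(a)$, $t\geq 1$, with threshold $h+2\zeta$. If it halts after round $s$, select an expert $\hat a$ by the exponential mechanism with scores $Y_s(\cdot)$.
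> 4. Run AboveThreshold on $Y_t(\hat a)$, $t>s$, with threshold $h+\Delta-\zeta$. Let $s'$ be its halting round, or $T$ if it never halts.
> 5. For $t\ge s$, let $S_t=W_t(\hat a)-W_s(\hat a)$, and release $S_t+\xi_t$ by the tree mechanism.
> 6. For $s<t\le s'$, output $p_t=(1-w_t)b_t+w_t\mathbf 1_{\hat a}$, where $w_t/(1-w_t)=e^{\eta(S_{t-1}+\xi_{t-1})}$. In all other rounds, output $b_t$.

Each $p_t$ uses only $\bar p_1,\dots,\bar p_t$ and $\mu_1,\dots,\mu_{t-1}$, so the stack runs online.

### C.2 Proof of Proposition 2

For the next two lemmas, fix the entire sequence $(\bar p_t)$. Let $S=S_{s'}$, with $S=0$ if line 3 never halts. Write $S_+=\max\{S,0\}$.

**Lemma 5.** The expected mix regret of $(p_t)$ is at most $R-\mathbb ES_++1/\eta+\zeta$.

*Proof.* Condition on the outcomes of lines 1–4, which are independent of the tree noise. If line 3 never halts, the mix regret is $R$. Otherwise let $G(y)=\eta^{-1}\ln(1+e^{\eta y})$. For $s<t\le s'$,
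$$F_\eta(b_t,\mu_t)-F_\eta(p_t,\mu_t)=\frac1\eta\ln\big(1-w_t+w_te^{\eta(S_t-S_{t-1})}\big)=G(S_t+\xi_{t-1})-G(S_{t-1}+\xi_{t-1}).$$
All $\xi_t$ have the law of one centered variable $\xi$ with $\mathbb E|\xi|\le\zeta$. The expectations therefore telescope to $\mathbb EG(S+\xi)-\mathbb EG(\xi)$.

By Jensen's inequality, the first term is at least $G(S)\ge S_+$. The second is at most $(\ln2)/\eta+\zeta$. ∎

**Lemma 6.** Let $R_0=4(5\zeta+J)\ln(100d)$. Then $\mathbb ES_+\ge\kappa(R-R_0)$.

*Proof.* We may assume $R\ge R_0$, so that $1/m\le R\le T$. With probability at least $1/\Lambda$, we have $h\in(R/2,R]$. Fix this $h$. Then $\Delta\ge2(5\zeta+J)$.

**Step 1: one expert rises alone.** Let $D$ be the event that $Z_a<h$ for all $a$. It has probability at least $0.99$. Since $R\ge h$, some $Y_t(a)$ reaches $h$. Partition $D$ into events $D_a$ according to the first expert to do so, breaking ties by index.

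Let $E_a$ be the event that, for some $t\ge0$,
$$Y_t(a)\ge h+\Delta\quad\text{and}\quad Y_k(a')<h\ \text{ for all }a'\ne a,\ k\le t.\tag{4}$$
The events $E_a$ are disjoint.

Take an outcome in $D_a$ with first crossing time $t^*\ge1$, and add $2\Delta$ to $Z_a$. By (3), the new outcome satisfies (4) at $t=t^*-1$. This shift multiplies the density by $e^{-2}$, so $\mathbb P(E_a)\ge e^{-2}\mathbb P(D_a)$. Consequently,
$$\mathbb P\Big(D\cap\bigcup_aE_a\Big)\ge0.99e^{-2}-0.01>0.12.$$

**Step 2: the layer captures the rise.** Fix an outcome in $D\cap E_a$, with $t$ as in (4). With probability at least $0.99$, the three mechanisms in lines 3 and 4 are all $\zeta$-accurate. Assume that they are.

The first AboveThreshold halts at some $s\le t$. Its accuracy, the event $D$ and (3) give
$$h+\zeta\le\max_{a'}Y_s(a')\le h+3\zeta+J<h+\Delta.$$
In particular, $s<t$. The selected expert has $Y_s(\hat a)\ge h$, so $\hat a=a$ by (4).

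The second AboveThreshold halts by round $t$, with $Y_{s'}(a)\ge h+\Delta-2\zeta$. Hence $S\ge\Delta-5\zeta-J\ge\Delta/2$.

Altogether,
$$\mathbb ES_+\ge\frac1\Lambda\cdot\frac1{10}\cdot\frac R{4\ln(100d)}=\kappa R.\qquad∎$$

**Regret upper bound.** Let $\bar R_k$ be the expected mix regret after $k$ layers, so $\bar R_0\le T$. A layer affects neither the losses nor the layers below it. We may therefore condition on all lower layers and apply Lemmas 5 and 6, obtaining
$$\bar R_k\le(1-\kappa)\bar R_{k-1}+\kappa R_0+2/\eta+\zeta.$$
Thus $\bar R_K\le1/m+R_0+(2/\eta+\zeta)/\kappa$. Substituting $1/\kappa=O(\Lambda^2)$ and $\zeta=O(\Lambda^5/(m\varepsilon))$ gives the stated bound.

**DP guarantee.** The function $F_\eta(b,\cdot)$ is $1$-Lipschitz in the sup norm. For fixed $(\bar p_t)$, passing to a neighbor therefore changes at most one summand of each $W_t(a)$, by at most $2/m$. Each layer is thus $4\varepsilon_0$-DP for every fixed sequence of input forecasts.

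The stack has the same output law as running the layers one after another over the whole horizon. By adaptive composition, it is $\varepsilon$-DP. ∎

## Appendix D: Proof of Lower Bounds

Consider one round in which client $i$ predicts $x_i\in[-1,1]$ and suffers $l_i(x_i)=(1-x_iy_i)/2$, where $y_i\in\{\pm1\}$. Take $B$ and $N_j$ from Definition 2.

Draw $j\in[r]$ and $\sigma\in\{\pm1\}$ uniformly. Then draw the $y_i$ independently with mean $\sigma\Delta_j$, where
$$\Delta_j=\frac1{4r\,g(N_{j-1})}.$$

**Lemma 7.** Every $\varepsilon$-DP $r$-wave protocol satisfies
$$\frac1m\,\mathbb E\sum_i\big(l_i(x_i)-l_i(\sigma)\big)\ge\frac{\psi_r}{16r^2}.$$

*Proof.* Write $\mathbb E_{j,\sigma}$ for expectation given $(j,\sigma)$, and $\mathbb E_0$ for expectation under unbiased signs. Let $n_k$ be the random number of clients in the first $k$ waves.

Let $E_j$ be the event that $j$ is the least positive index with $n_j\ge N_j$. Since $n_r=N_r$, exactly one of these events occurs. On $E_j$, at most $N_{j-1}$ clients precede wave $j$, and wave $j$ has at least $Bg(N_{j-1})$ members.

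Let $\varphi\in[0,1]$ be a function of the transcript through wave $j$ that vanishes outside $E_j$. We claim that
$$\mathbb E_{j,\sigma}\varphi\ge\mathbb E_0\varphi-\Delta_jf(N_{j-1})\ge\mathbb E_0\varphi-\frac1{4r}.\tag{5}$$

*Statistical bound.* The value of $\varphi$ is determined by the protocol's randomness and the first $\lfloor N_{j-1}\rfloor$ reported signs, ordered by index within each wave. These signs are IID, and each has KL divergence at most $\Delta_j^2$ from an unbiased sign. By Pinsker's inequality, the two expectations differ by at most $\Delta_j\sqrt{N_{j-1}}$.

*Privacy bound.* Fix a choice $\pi$ of waves $1,\dots,j$ consistent with $E_j$. Let $\Phi_\pi(y)=\mathbb E[\varphi\,\mathbf 1\{\pi\text{ occurs}\}\mid y]$. This function depends only on the at most $N_{j-1}$ signs that $\pi$ places before wave $j$. By privacy, flipping one sign changes it by a factor of at most $e^\varepsilon$.

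Changing the mean of one sign from $0$ to $\sigma\Delta_j$ therefore multiplies the expectation of $\Phi_\pi$ by at least $1-\Delta_j\tanh(\varepsilon/2)\ge1-\Delta_j\varepsilon$. Change the means one at a time and sum over $\pi$. This gives $\mathbb E_{j,\sigma}\varphi\ge(1-\Delta_j\varepsilon N_{j-1})\mathbb E_0\varphi$, which completes (5).

Given $(j,\sigma)$, the prediction $x_i$ is independent of $y_i$. Client $i$ thus has expected excess loss $\Delta_j\mathbb E_{j,\sigma}(1-\sigma x_i)/2$, and the integrand is nonnegative.

Let $\bar x$ be the average prediction of wave $j$, and set $\varphi_{j,\sigma}=\mathbf 1_{E_j}(1-\sigma\bar x)/2$. Keeping only wave $j$ on $E_j$, the per-client excess is at least
$$\frac{\Delta_jBg(N_{j-1})}m\,\mathbb E_{j,\sigma}\varphi_{j,\sigma}=\frac{\psi_r}{4r}\,\mathbb E_{j,\sigma}\varphi_{j,\sigma}.$$
Finally, $\sum_{j,\sigma}\varphi_{j,\sigma}=1$. By (5), the average of $\mathbb E_{j,\sigma}\varphi_{j,\sigma}$ over $(j,\sigma)$ is at least $\frac1{2r}-\frac1{4r}$. ∎

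*Proof of Theorem 2.* Let $k=\lfloor\log_2d\rfloor$. Identify the experts with $\{\pm1\}^k$, duplicating some if necessary. It suffices to force each term separately.

**First term.** Divide the $mT$ losses into $k$ groups of size at least $\lfloor mT/k\rfloor$. A loss in group $b$ is $a\mapsto(1-a_by)/2$, for its own independent fair sign $y$. Every protocol has expected total loss $mT/2$. By Khintchine's inequality, the best expert improves on this by at least $\frac k2\sqrt{\lfloor mT/k\rfloor/2}\ge\frac14\sqrt{kmT}$ in expectation. Divide by $m$.

**Second term.** Let $\varepsilon\le1$ and $n=\min\{mT,\lceil1/\varepsilon\rceil\}$. For one fair sign $\sigma$, set $n$ of the losses to $a\mapsto(1-a_1\sigma)/2$ and all others to zero. The two instances differ in $n\le2/\varepsilon$ entries. By group privacy, each of the $n$ predictions is wrong with probability at least $1/(1+e^2)$ on average over $\sigma$. The best expert has loss zero.

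**Third term.** In each round $t\le k$, apply an independent copy of the instance of Lemma 7 to coordinate $t$ of the experts. Later losses are zero. With the other rounds' losses fixed, the protocol's behavior in round $t$ is an $\varepsilon$-DP one-round protocol. Comparing with the expert $(\sigma_1,\dots,\sigma_k)$ gives regret at least $k\psi_r/(16r^2)$. ∎

## Appendix E: Proofs for Section 5

### E.1 Proof of Theorem 3

**Upper bound.** Take $a_j$ as in Appendix B.1, and let $b=m^{1/a_r}$. Use the cut points $n_0=0$ and $n_j=\lfloor b^{a_j}\rfloor$ for $j\ge1$. In each round, order the losses uniformly at random as $z_1,\dots,z_m$.

Fix a nonempty wave $j$, and put $n=n_{j-1}+1$. Run a separate copy of the single-player algorithm with horizon $nT$, and feed it $z_1,\dots,z_n$ from every round. Its predictions $x_1,\dots,x_n$ for a round do not depend on $z_n$, so they are available before wave $j$ acts. The wave plays one of them, chosen uniformly.

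Let $k\le n\le i$. Given the earlier rounds and $z_1,\dots,z_{k-1}$, the losses $z_i$ and $z_k$ have the same law. Hence $\mathbb Ez_i(x_k)=\mathbb Ez_k(x_k)$. Each position of wave $j$ therefore incurs, in expectation, exactly $1/n$ of the copy's total loss. For any fixed comparator $x$, this is at most $\sum_t\mu_t(x)+C\sqrt{T/n}$.

Since $n_j/\sqrt{n_{j-1}+1}\le b$, summing over the waves gives
$$\mathrm{Reg}\le Cr\,\frac bm\sqrt T=Cr\,m^{-\gamma_r}\sqrt T.$$

**Lower bound.** Take the decision set $[-T^{-1/2},T^{-1/2}]^T$ and the losses $l_{i,t}(x)=-y_{i,t}x(t)$. Draw the signs of each round independently as in Lemma 7, with $\varepsilon=\infty$.

Against the comparator $T^{-1/2}(\sigma_1,\dots,\sigma_T)$, each round contributes at least $2T^{-1/2}\psi_r/(16r^2)$. Sum over the rounds and apply Lemma 1. ∎

### E.2 Proof of Theorem 4

The protocols of Corollary 1 and Theorem 3 have fixed wave sizes, and their orders can be drawn in advance. We run such a protocol as a pipeline with $m=\tau$.

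Divide the sequence into $T=\lfloor L/\tau\rfloor$ rounds of $\tau$ consecutive losses, leaving the remainder at the end. Put wave $j$ of round $t$ in *slot* $t+2(j-1)$, and order the losses by slot.

**Displacement.** A loss from round $t$ comes after all losses from rounds up to $t-2r+1$, and before all losses from rounds $t+2r-1$ onward. It therefore moves by at most $(2r-1)\tau$ positions.

**Feedback.** Every slot $u$ with $2r-1\le u\le T$ contains one wave of each index, hence exactly $\tau$ losses. When slot $u+1$ is of this kind, all losses in slot $u$ are revealed before slot $u+2$ begins.

Consider the rounds $t$ with $2r-1\le t\le T-2r+2$. In these rounds, each wave sees the earlier waves of its round. Each such round also sees the whole of round $t-2r$, whenever that round is in the same range. We can thus run one copy of the protocol for each residue class modulo $2r$. On the other $O(r\tau)$ losses, predict arbitrarily.

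**Regret.** The total regret is at most $O(r\tau)$ plus $\tau$ times the sum of the copies' per-client regrets. For $r=2$, Corollary 1 gives part 1.

In general, Theorem 3 and the Cauchy–Schwarz inequality give
$$O\big(Cr^{3/2}\tau^{1/2-\gamma_r}\sqrt L+r\tau\big).$$
Choosing $r=\lceil\log_2\log_2\tau\rceil$ makes $\tau^{1/2-\gamma_r}\le2$, which proves part 2. ∎

## Appendix F: Background on Differential Privacy

We use the following $\varepsilon_0$-DP mechanisms with sensitivity $\omega=2/m$ and failure probability $\rho=1/300$.

**AboveThreshold** (Dwork and Roth, 2014, Theorems 3.23 and 3.24). It reads up to $T$ queries of sensitivity $\omega$ and may halt after any of them. Let $\zeta>8\omega\ln(2T/\rho)/\varepsilon_0$. With probability at least $1-\rho$ it is $\zeta$-accurate, meaning that:

- a query on which it halts is at least the threshold minus $\zeta$;
- every other query it reads is below the threshold plus $\zeta$.

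**Exponential mechanism** (Dwork and Roth, 2014, Theorem 3.10 and Corollary 3.12). It receives $d$ scores of sensitivity $\omega$. Let $\zeta\ge2\omega\ln(d/\rho)/\varepsilon_0$. With probability at least $1-\rho$ it is $\zeta$-accurate, meaning that the score of the returned index is within $\zeta$ of the maximum.

**Tree mechanism** (Dwork et al., 2010; Agarwal and Singh, 2017). It releases all prefix sums of a stream of length at most $T$ online, where neighboring streams differ in one entry by at most $\omega$. Its additive noise is independent of the stream.

Let $\ell=\lceil\log_2T\rceil+1$. After padding with fresh noise, the error of every prefix sum, including the empty one, is a sum of exactly $\ell$ independent $\mathrm{Lap}(\omega\ell/\varepsilon_0)$ variables. All errors therefore have the same centered law, with expected absolute value at most $\sqrt2\,\omega\ell^{3/2}/\varepsilon_0$.
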